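\documentclass[12pt,twoside]{amsart}
\usepackage{amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[Sums of codes in radial noise]{Sums of codes in radial noise and a Pl\"unnecke--Ruzsa inequality for unions of balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the error probability of a Minkowski sum of codes, which describes several users transmitting at once. We show that the volume of the union of equal balls centered at $A_1+\dots+A_m\subset\R^n$ is largest when the summands are mutually orthogonal, provided there is room to place them so. Together with the recently proved spherical cap conjecture, this gives optimal codes for users with $N_1,\ldots,N_m$ equiprobable messages and bounded codeword energies, in every noise with radially nonincreasing density, when $n\ge\sum(N_k-1)$. They are mutually orthogonal regular simplices. With no restriction on the dimension we prove
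$$
\vol D\cdot\vol(A+B+D)\le Cn\,\vol(A+D)\cdot\vol(B+D)
$$
for the Euclidean ball $D$ and arbitrary compact sets $A,B$, where $C$ is an absolute constant. The classical covering argument gives the factor $3^n$, and in the plane we remove the factor altogether. We also show that, for every code, the standard Gaussian noise is the worst of the noises $e^{-V}$ with $\nabla^2V\ge I$ and the best of those with $\nabla^2V\le I$.
\end{abstract}

\maketitle

\section{Introduction}

Let a finite set $A\subset\R^n$ serve as a code. A codeword is sent, a noise with density $f$ is added to it, and the receiver outputs the most likely codeword. With $N$ equiprobable messages the receiver is right with probability $P_f(A)/N$, where
\begin{equation}
P_f(A)=\int_{\R^n}\max_{a\in A}f(x-a)\;dx.
\end{equation}
More generally, for weights $u:A\to(0,+\infty)$ we put
$$
P_f(A,u)=\int_{\R^n}\max_{a\in A}u(a)f(x-a)\;dx.
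$$
If $u$ is the distribution of the messages, this is the best probability of correct decoding.

\begin{remark}
\label{remark:radial}
We call the noise \emph{radial} if $f(x)=\psi(|x|^2)$ with $\psi$ nonincreasing. Let $D$ be the closed unit ball. The level sets of $\max_a f(x-a)$ are unions of equal balls, so $P_f(A)$ is an average over $R$, with weights depending only on $f$, of
$$
U_R(A)=\frac{\vol(A+RD)}{\vol(RD)}.
$$
This is the value of $P_f$ for the noise uniform on $RD$. It makes sense for every nonempty compact set, and we write $U=U_1$.
\end{remark}

\begin{remark}
Suppose that $m$ independent users have codes $A_1,\ldots,A_m$, carrying $N_1,\ldots,N_m$ equiprobable messages, and that the receiver observes the sum of their codewords and the noise. Then all the messages are decoded correctly with probability $P_f(A_1+\dots+A_m)/(N_1\cdots N_m)$.
\end{remark}

Balitskiy, Karasev and Tsigler~\cite{bkt} conjectured that, among $n+1$ points on a sphere, the regular simplex maximizes $U_R$ for every $R$. The Gaussian consequence of this, the weak simplex conjecture, was proved by Mulgund~\cite{mulgund}. The statement for every $R$ was then proved by Jin, Li, Tan and Wang~\cite{jltw}. This settles the case of one user.

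Our starting point is another result of~\cite{bkt}, their Theorem~4.1: in radial noise, the square is the best antipodal code of four points with a given total energy. The main step of its proof compares a rhombus with the square of the same side. A rhombus is a sum of two two-point codes, and it turns out that this comparison extends to all sums. Below, the dimension of a set and the orthogonality of sets refer to their affine hulls.

\begin{theorem}
\label{theorem:orthogonal}
Let $A_1,\ldots,A_m\subset\R^n$ be nonempty compact sets with $\sum\dim A_k\le n$, and let $\tilde A_1,\ldots,\tilde A_m\subset\R^n$ be pairwise orthogonal congruent copies of them. Then for every $R>0$
$$
\vol(A_1+\dots+A_m+RD)\le\vol(\tilde A_1+\dots+\tilde A_m+RD).
$$
If the sets are finite, then $P_f(\sum A_k)\le P_f(\sum\tilde A_k)$ for every radial noise. If in addition $f$ is everywhere positive, equality holds only when the $A_k$ are pairwise orthogonal.
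\end{theorem}

This does not follow from a statement of Kneser--Poulsen type, or from its Gaussian version in~\cite{mourtada}. The passage to $\sum\tilde A_k$ is not an expansion: the long diagonal of a rhombus gets shorter. The theorem leads to a simplex theorem for several users.

\begin{theorem}
\label{theorem:simplices}
Let $N_k\ge2$, $r_k>0$, and $n\ge\sum_{k=1}^m(N_k-1)$. Consider all codes $A_k\subset r_kD$ with at most $N_k$ points. For every radial noise, $P_f(A_1+\dots+A_m)$ is maximized when the $A_k$ are pairwise orthogonal regular simplices with $N_k$ vertices, centered at the origin and of circumradii $r_k$. If $f$ is everywhere positive, there are no other maximizers.
\end{theorem}

For Gaussian noise, orthogonal codes for many users were studied asymptotically in~\cite{rk}. Theorem~\ref{theorem:simplices} is exact for every number of users and every energy.

What remains true if there is no room to make the summands orthogonal? The natural guess is that the users still decode no better than they would with a separate channel each. For the noise uniform on a ball this reads $U(A+B)\le U(A)U(B)$, which is the Pl\"unnecke--Ruzsa type inequality
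\begin{equation}
\label{equation:pr}
\vol D\cdot\vol(A+B+D)\le c\,\vol(A+D)\cdot\vol(B+D)
\end{equation}
with $c=1$. Covering $A$ by at most $U(A)$ balls of radius $2$ gives \eqref{equation:pr} with $c=3^n$. For three arbitrary convex bodies $A,B,D$ the inequality was studied in~\cite{bm,fmz}, and the best constant is then exponential in $n$~\cite{fmz}. For the ball, $c=1$ is known when $A$ is convex and $B$ is a zonoid, see~\cite{fmz,bh}. These results rely on convexity. We show that for the ball the loss is at most linear in $n$, for arbitrary compact sets.

\begin{theorem}
\label{theorem:sumset}
Let $A_1,\ldots,A_m\subset\R^n$, $m\ge2$, be nonempty compact sets.

\emph{(a)} If $n\le2$, or if $\sum\dim A_k\le n+2$, then
$$
U(A_1+\dots+A_m)\le U(A_1)\cdots U(A_m).
$$

\emph{(b)} In all cases, with an absolute constant $C$ (one may take $C=1200$),
$$
U(A_1+\dots+A_m)\le C^m\,n\;U(A_1)\cdots U(A_m).
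$$
\end{theorem}

Part (a) is an equality for finite sets whose sums $a_1+\dots+a_m$ are at mutual distances at least $2$. We do not know whether any factor is needed in (b), and we leave the following open.

\begin{conjecture}
Inequality \eqref{equation:pr} holds with $c=1$ for all compact $A,B\subset\R^n$ and all $n$.
\end{conjecture}

Finally, the second user may be regarded as a part of the noise. This suggests fixing the code and varying the noise, which need not be radial here. Let $\gamma$ be the standard Gaussian density.

\begin{theorem}
\label{theorem:noise}
Let $f=e^{-V}$ be a probability density on $\R^n$, and let $A$ be any finite code with positive weights $u$.

\emph{(a)} If $V-|x|^2/2$ is convex (the value $+\infty$ is allowed), then $P_f(A,u)\ge P_\gamma(A,u)$.

\emph{(b)} If $V$ is finite and $|x|^2/2-V$ is convex, then $P_f(A,u)\le P_\gamma(A,u)$.
\end{theorem}

Comparisons of this kind go back to Lehmann~\cite{lehmann} for $n=1$. For two codewords, (a) is contained in the work of Gopi, Lee and Liu~\cite{gll} on differential privacy.

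In Section~\ref{section:rotation} we rotate the summands apart and prove Theorem~\ref{theorem:orthogonal}. In Section~\ref{section:codes} we deduce Theorem~\ref{theorem:simplices} and extend the result of~\cite{bkt} about the square to cubes. Sections~\ref{section:plane} and~\ref{section:gaussian} contain the two parts of Theorem~\ref{theorem:sumset}; the main step for (b) is Lemma~\ref{lemma:cover}, which passes from Gaussian functions to balls. Theorem~\ref{theorem:noise} is proved in Section~\ref{section:noise}. The result of~\cite{jltw} is needed only for Theorem~\ref{theorem:simplices}.

\section{Rotating the summands apart}
\label{section:rotation}

We first note that the volume inequalities in Theorems~\ref{theorem:orthogonal} and~\ref{theorem:sumset} need only be proved for finite sets. Indeed, take increasing finite subsets of each $A_k$ with dense union. For $R'>R$, the $R'$-neighborhoods of their sums eventually cover $\sum A_k+RD$. Apply the finite case with radius $R'$, and let $R'$ decrease to $R$.

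The following lemma uses the first variation formula of Csik\'os~\cite{csikos}, whose short proof we include. The formula involves only pairs of points whose cells are adjacent. The point is that the long diagonal of a parallelogram never joins such a pair.

\begin{lemma}
\label{lemma:rotation}
Let the sets in Theorem~\ref{theorem:orthogonal} be finite, and let $w_k:A_k\to\R$ be arbitrary functions. Put
$$
q(x)=\min_{a_k\in A_k}\Big(\big|x-\sum a_k\big|^2+\sum w_k(a_k)\Big),
$$
and define $\tilde q$ in the same way from the sets $\tilde A_k$, with the same weights. Let $\mu$ and $\tilde\mu$ be the images of the Lebesgue measure on $\R^n$ under $q$ and $\tilde q$. Then $\mu\le\tilde\mu$. If all $w_k$ vanish and the $A_k$ are not pairwise orthogonal, then $\mu\ne\tilde\mu$.
\end{lemma}

\begin{proof}
After translations, $A_k$ and $\tilde A_k$ contain the origin and correspond under a linear isometry. Let $E_k$ be the span of $\tilde A_k$ and let $E=\bigoplus E_k$. Let $L:E\to\R^n$ be the linear map that is isometric on each $E_k$ and takes $\tilde A_k$ to $A_k$. Write $L^{\mathsf T}L=I+H$. The diagonal blocks of $H$ vanish, and $H=0$ exactly when the $A_k$ are pairwise orthogonal.

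For $t\in[0,1]$ put $M_t=(I+tH)^{1/2}$; for $t<1$ this is invertible and smooth in $t$. Every point $v$ of $S=\sum\tilde A_k$ is a sum in a unique way, so it has a total weight $w(v)$. Put
$$
p_v=M_tv,\qquad q_t(x)=\min_{v\in S}\big(|x-p_v|^2+w(v)\big),\qquad F(t)=\int_{\R^n}\psi(q_t(x))\;dx,
$$
where $\psi\ge0$ is a compactly supported $C^1$ function. We have $q_0=\tilde q$. Also $q_1$ differs from $q$ by an orthogonal transformation, because $|M_1v|=|Lv|$ on $E$. Since $F$ is continuous on $[0,1]$, the inequality $\mu\le\tilde\mu$ will follow from $F'\le0$ on $(0,1)$.

Fix $t\in(0,1)$, and let $C_v$ be the convex polyhedron on which $v$ attains the minimum. Inside $C_v$ we have $\partial_t\psi(q_t)=-\langle\nabla\psi(q_t),\dot p_v\rangle$, where $\nabla$ is the gradient of the composition in $x$. Apply the divergence theorem in every full-dimensional cell. On a common facet of $C_v$ and $C_{v'}$, the outer normal of $C_v$ is directed along $p_{v'}-p_v$. Writing $d=v'-v$, we have $\langle\dot M_td,M_td\rangle=\frac12\langle Hd,d\rangle$, and hence
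\begin{equation}
\label{equation:variation}
F'(t)=\sum_{\{v,v'\}}\frac{\langle Hd,d\rangle}{2|M_td|}\int_{C_v\cap C_{v'}}\psi(q_t).
\end{equation}
The sum is over the pairs of full-dimensional cells with a common facet.

Take such a pair and a point $x\in C_v\cap C_{v'}$. Decompose $d=\sum d_k$ with $d_k\in E_k$. The points $v+d_k$ and $v'-d_k$ are obtained from $v$ and $v'$ by exchanging their $k$th components. So they belong to $S$, and their weights add up to $w(v)+w(v')$. Since $v$ and $v'$ both attain the minimum at $x$,
\begin{align*}
0&\le|x-p_{v+d_k}|^2+|x-p_{v'-d_k}|^2-|x-p_v|^2-|x-p_{v'}|^2\\
&=-2\langle M_t(d-d_k),M_td_k\rangle=-2t\langle Hd,d_k\rangle.
\end{align*}
Summing over $k$ gives $\langle Hd,d\rangle\le0$. Thus every term of \eqref{equation:variation} is nonpositive.

Now let $w=0$ and $H\neq0$; say the block of $H$ between $E_1$ and $E_2$ is nonzero. The adjacency graph of a Voronoi partition is connected, so the differences of adjacent points of $\tilde A_k$ span $E_k$. Hence there are such differences $\alpha\in E_1$ and $\beta\in E_2$ with $\langle H\alpha,\beta\rangle\ne0$. Choose $x=x_1+\dots+x_m$, where $x_1\in E_1$ and $x_2\in E_2$ are relatively interior points of the corresponding Voronoi facets and $x_k\in\tilde A_k$ for $k\ge3$. Exactly four points of $S$ are nearest to $x$, and they form a rectangle with sides $\alpha,\beta$. For small $t$, only these four points can attain the minimum in a fixed neighborhood of $x$.

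For $t>0$ their images form a parallelogram that is not a rectangle. Consider the flat through its center orthogonal to its plane. On this flat the ends of the short diagonal are strictly nearer than the other two vertices, and for small $t$ the flat passes close to $x$. So the cells of these two ends have a common facet near $x$. For this pair $d=\pm\alpha\pm\beta$ and $\langle Hd,d\rangle<0$. If $\psi(q_0(x))>0$, we get $F'(t)<0$ for all small $t>0$, and so $\mu\ne\tilde\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:orthogonal}]
Take $w_k=0$. The two volumes are $\mu[0,R^2]$ and $\tilde\mu[0,R^2]$. For $f(x)=\psi(|x|^2)$, the two values of $P_f$ are $\int\psi\,d\mu$ and $\int\psi\,d\tilde\mu$. They are finite, and they differ if $\psi>0$ and $\mu\ne\tilde\mu$.
\end{proof}

For a Gaussian density there is always room for the rotation. We record this for use in Sections~\ref{section:gaussian} and~\ref{section:noise}.

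\begin{lemma}
\label{lemma:product}
Let $g$ be a centered isotropic Gaussian probability density on $\R^n$. For any finite sets $A_k\subset\R^n$ with positive weights $u_k$,
$$
\int_{\R^n}\max_{a_k\in A_k}\Big(\prod u_k(a_k)\Big)\,g\Big(x-\sum a_k\Big)\;dx\le\prod P_g(A_k,u_k).
$$
\end{lemma}

\begin{proof}
By scaling we may assume that $g=\gamma$. Neither side changes when $\R^n$ is embedded in $\R^{nm}$ and $\gamma$ is replaced by the standard Gaussian density there. Apply Lemma~\ref{lemma:rotation} in $\R^{nm}$ with $w_k=-2\ln u_k$, and integrate $e^{-s/2}$ against $\mu$ and $\tilde\mu$. For orthogonal summands the integral splits into the required product.
\end{proof}

\section{Optimal sums: simplices and cubes}
\label{section:codes}

We use the following result, which is Corollary~4.3 of~\cite{jltw}.

\begin{theorem}[Jin--Li--Tan--Wang, 2026]
\label{theorem:jltw}
Let $2\le N\le d+1$ and $r,R>0$. Among all $N$-tuples of points in the ball of radius $r$ in $\R^d$, the volume of the union of the balls of radius $R$ around them is maximal for a regular simplex of circumradius $r$ concentric with the ball. If $R$ is at least half of the edge of this simplex, there are no other maximizers.
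\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem:simplices}]
Choose pairwise orthogonal subspaces $E_k$ of dimensions $N_k-1$. Translate $A_k$ so that the point of its affine hull nearest to the origin goes to the origin. This does not increase the norms of its points, so $A_k$ has a congruent copy $\tilde A_k\subset E_k\cap r_kD$. By Theorem~\ref{theorem:orthogonal}, passing to these copies does not decrease $P_f$.

Now fix $k$ and let $S=\sum_{l\ne k}\tilde A_l\subset E_k^\perp$. The section of $\tilde A_k+S+RD$ over a point $y\in E_k^\perp$ is either empty or the union of the balls in $E_k$ with centers in $\tilde A_k$ and common radius $\sqrt{R^2-\dist(y,S)^2}$. By Theorem~\ref{theorem:jltw}, replacing $\tilde A_k$ with the regular simplex does not decrease the volume of any section. Doing this for each $k$ in turn and using Remark~\ref{remark:radial} proves the optimality.

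If $\tilde A_k$ is not a regular simplex of circumradius $r_k$, then for all large $R$ the sections over the points near $S$ grow strictly. When $f$ is everywhere positive, large radii have positive weight in the average of Remark~\ref{remark:radial}, so $P_f$ grows strictly. Hence in a maximizer every $A_k$ is a regular simplex of circumradius $r_k$. It lies in $r_kD$, so it is centered at the origin. The equality case of Theorem~\ref{theorem:orthogonal} shows that the simplices are pairwise orthogonal.
\end{proof}

\begin{remark}
In the standard Gaussian noise, the optimal probability of decoding all the messages is therefore
$$
\prod_{k=1}^m\frac1{\sqrt{2\pi}}\int_{\R}e^{-t^2/2}\,\Phi\Big(t+r_k\sqrt{\tfrac{N_k}{N_k-1}}\Big)^{N_k-1}dt,
$$
where $\Phi$ is the standard normal distribution function. Since $P_\gamma$ does not depend on the ambient dimension, this is an upper bound for every $n$.
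\end{remark}

The computations in~\cite{bkt} indicate that, with the total energy fixed, the optimality of the square does not extend to cross-polytopes. It does extend to cubes. The case $m=2$ of the next statement is~\cite[Theorem~4.1]{bkt}.

\begin{theorem}
Let $m\le n$, and let $|v_1|^2+\dots+|v_m|^2$ be fixed. For every radial noise, $P_f(\{\pm v_1\pm\dots\pm v_m\})$ is maximized when the vectors $v_k\in\R^n$ are pairwise orthogonal and of equal length.
\end{theorem}

\begin{proof}
By Theorem~\ref{theorem:orthogonal} we may assume that $v_k=b_ke_k$ with $b_k\ge0$. By approximation and Remark~\ref{remark:radial}, we may also assume that $\psi$ is continuous and compactly supported. The Voronoi cells are congruent, and
$$
P_f=2^m\int_{x_1\ge-b_1,\,\ldots,\,x_m\ge-b_m}\psi(|x|^2)\;dx.
$$
Let $b_1<b_2$. For every $c\ge0$,
$$
\int_{-b_2}^{\infty}\psi(b_1^2+s^2+c)\;ds\ge\int_{-b_1}^{\infty}\psi(b_2^2+s^2+c)\;ds,
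$$
and therefore $\partial P_f/\partial b_1\ge\partial P_f/\partial b_2\ge0$. If we increase $b_1$ and keep $b_1^2+b_2^2$ fixed, then $db_2=-(b_1/b_2)\,db_1$, so $P_f$ does not decrease. Finitely many such moves make all the $b_k$ equal.
\end{proof}

\section{Sums in the plane}
\label{section:plane}

Lemma~\ref{lemma:rotation} compares measures, so it controls the boundary area of a union of balls as well as its volume. Following the idea of Bezdek and Connelly~\cite{bc}, we use this to gain two dimensions.

\begin{proof}[Proof of Theorem~\ref{theorem:sumset}(a)]
By induction on $m$, it suffices to treat two sets $A,B\subset\R^n$ with $\dim A+\dim B\le n+2$; for $n\le2$ this condition always holds. We may assume that the sets are finite and have more than one point each.

Let $\theta$ be uniformly distributed on the unit sphere of $\R^{n+2}$. For a finite set $S\subset\R^{n+2}$ with Voronoi cells $V_p$, put
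$$
N_S(r)=\sum_{p\in S}\Pr\{p+r\theta\in V_p\}.
$$
This is a continuous function of $r>0$. The image of the Lebesgue measure under $\dist(\cdot,S)$ has density proportional to $r^{n+1}N_S(r)$, with a factor independent of $S$. If $S\subset\R^n$, the cells are cylinders over the cells in $\R^n$. The projection of $\theta$ to $\R^n$ is uniform on $D$, so in this case $N_S(1)=U(S)$.

Write $\R^{n+2}=E_1\oplus E_2$ orthogonally, with congruent copies $\tilde A\subset E_1$ and $\tilde B\subset E_2$. Lemma~\ref{lemma:rotation} in $\R^{n+2}$ and continuity give
$$
U(A+B)=N_{A+B}(1)\le N_{\tilde A+\tilde B}(1).
$$
For $z\in E_1$, let $n_A(z)$ be the number of $a\in\tilde A$ such that $a+z$ lies in the Voronoi cell of $a$. Define $n_B$ on $E_2$ likewise. The cells are convex and contain their centers, so these functions are nonincreasing along rays from the origin. The cells of $\tilde A+\tilde B$ are products, and with $\theta=(\theta_1,\theta_2)$ we obtain
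$$
N_{\tilde A+\tilde B}(1)=\E\,n_A(\theta_1)\,n_B(\theta_2).
$$
Given $T=|\theta_1|^2$, the vectors $\theta_1$ and $\theta_2$ are independent and uniform on spheres of radii $\sqrt T$ and $\sqrt{1-T}$. The conditional mean of $n_A(\theta_1)$ is nonincreasing in $T$, and that of $n_B(\theta_2)$ is nondecreasing. By Chebyshev's integral inequality,
\[
N_{\tilde A+\tilde B}(1)\le\E\,n_A(\theta_1)\cdot\E\,n_B(\theta_2)=N_{\tilde A}(1)\,N_{\tilde B}(1)=U(A)\,U(B).\qedhere
\]
\end{proof}

\section{Slicing with Gaussians of different widths}
\label{section:gaussian}

In general dimension we have Lemma~\ref{lemma:product}, and the difficulty is to return from Gaussian functions to a ball. It is not enough to majorize the indicator of $D$ by one Gaussian, since the crowded parts of a set need a wide Gaussian and the sparse parts need a narrow one. We therefore share every point among about $\sqrt n$ widths.

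Put $J=\lceil\sqrt{2n}\,\rceil$, so that $2\le J\le2\sqrt n$, and let
$$
g_j(x)=e^{j^2(1-|x|^2)/2},\qquad j=1,\ldots,J.
$$
Each $g_j$ is at least $1$ on $D$. We use the notation $P_{g_j}(A,u)$ although $g_j$ is not normalized.

\begin{lemma}
\label{lemma:cover}
Let $A\subset\R^n$ be finite, and let $\omega_1,\ldots,\omega_J$ be positive numbers with sum $\Omega$. There are positive weights $u_1,\ldots,u_J$ on $A$ such that $u_1+\dots+u_J\equiv1$ and
$$
\sum_{j=1}^J\omega_j\,P_{g_j}(A,u_j)\le70\,J\,\Omega\,\vol(A+D).
$$
\end{lemma}

We choose the weights by minimization, and then interpolate between the resulting partitions of the space. The interpolation is modeled on the proof of the Pr\'ekopa--Leindler inequality by matching quantiles (see~\cite{gardner}) and on the displacement interpolation of McCann~\cite{mccann}.

\begin{proof}
Write $W=\vol(A+D)$. For $w:A\to\R$ and $a\in A$, consider the cell of $a$ moved to the origin,
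$$
C_a(w)=\{z:\ |z|^2+w(a)\le|z+a-a'|^2+w(a')\ \text{ for all }a'\in A\}.
$$
Its defining inequalities are linear in the pair $(z,w)$. Hence
\begin{equation}
\label{equation:concave}
C_a((1-t)w+tw')\supset(1-t)\,C_a(w)+t\,C_a(w'),\qquad 0<t<1.
\end{equation}
The sets $a+C_a(w)$ have disjoint interiors, so for every $w$ and every $r\ge1$
\begin{equation}
\label{equation:disjoint}
\sum_{a\in A}\vol(C_a(w)\cap rD)\le\vol(A+rD)\le r^nW.
\end{equation}
The last inequality holds because the Voronoi cells are star-shaped about their centers.

\emph{The choice of the weights.} Fix $\varepsilon>0$ with $\varepsilon J\,\#A\le\Omega W$. Among the positive weights with $\sum_ju_j\equiv1$, minimize
$$
\sum_j\omega_jP_{g_j}(A,u_j)-\varepsilon\sum_{j,a}\ln u_j(a).
$$
The minimum is attained, thanks to the logarithms. Put $w_j=-2j^{-2}\ln u_j$ and
$$
m_j(a)=\int_{C_a(w_j)}g_j(z)\;dz.
$$
Then $P_{g_j}(A,u_j)=\sum_au_j(a)m_j(a)$. Since the boundaries of the cells have measure zero, $m_j(a)$ is also the partial derivative of $P_{g_j}(A,u_j)$ in $u_j(a)$. So there are Lagrange multipliers $y(a)$ with $\omega_jm_j(a)=y(a)+\varepsilon/u_j(a)$. It follows that
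\begin{equation}
\label{equation:lagrange}
\omega_jm_j(a)\ge y(a)\ \text{ for all }j,a,\qquad\sum_j\omega_jP_{g_j}(A,u_j)\le\sum_ay(a)+\Omega W.
\end{equation}
It remains to bound the sum of the positive $y(a)$. From now on we consider only points $a$ with $y(a)>0$, and we often omit $a$ from the notation.

\emph{Quantiles.} Put $G_j(r)=\vol(C_a(w_j)\cap rD)$. By Fubini's theorem,
$$
\frac{j^2r}{m_j}\,G_j(r)\,e^{j^2(1-r^2)/2}
$$
is a probability density on $r>0$. The cell is convex with nonempty interior. So this density is continuous, and it is positive exactly when $r$ exceeds the distance from the origin to the cell. Its quantile function $r_j(\xi)$, $0<\xi<1$, is therefore $C^1$ with $r_j'>0$, and
\begin{equation}
\label{equation:quantile}
G_j(r_j)=\frac{m_j\,e^{j^2(r_j^2-1)/2}}{j^2\,r_j\,r_j'}.
\end{equation}
Let $\xi_j$ be the mass that the density gives to $(0,1]$. Clearly
\begin{equation}
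\label{equation:split}
1\le\xi_1+(1-\xi_J)+\sum_{j=1}^{J-1}(\xi_{j+1}-\xi_j)_+.
\end{equation}
We multiply this by $y(a)$, sum over $a$, and estimate the terms separately.

\emph{The two end terms.} We have $m_1\xi_1\le(\sqrt e-1)G_1(1)\le G_1(1)$. By \eqref{equation:disjoint} and \eqref{equation:lagrange},
\begin{equation}
\label{equation:low}
\sum_ay(a)\,\xi_1(a)\le\omega_1W.
\end{equation}
Similarly, using $r^n\le e^{n(r^2-1)/2}$ and $J^2\ge2n$,
\begin{equation}
\label{equation:high}
\sum_ay(a)(1-\xi_J(a))\le\omega_JW\int_1^\infty J^2r^{n+1}e^{J^2(1-r^2)/2}\;dr\le2\omega_JW.
\end{equation}

\emph{The middle terms.} Suppose that $\xi_j<\xi_{j+1}$, and put
$$
h_a(t)=\vol\big(C_a((1-t)w_j+tw_{j+1})\cap D\big).
$$
For $\xi\in(\xi_j,\xi_{j+1})$ we have $r_j(\xi)=1+\alpha$ and $r_{j+1}(\xi)=1-\beta$ with $\alpha,\beta>0$. Define
$$
t=t(\xi)=\frac{\alpha}{\alpha+\beta},\qquad\rho=(1-t)r_j'+tr_{j+1}',\qquad z=j\sqrt{\alpha\beta}.
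$$
Then $(1-t)r_j+tr_{j+1}=1$ and $t'(\xi)=\rho/(\alpha+\beta)>0$. In particular,
\begin{equation}
\label{equation:arcsine}
\frac{dt}{\sqrt{t(1-t)}}=\frac{j\rho}{z}\;d\xi.
\end{equation}
By \eqref{equation:concave} and the Brunn--Minkowski inequality, $h_a(t)\ge G_j(r_j)^{1-t}\,G_{j+1}(r_{j+1})^t$. Substitute \eqref{equation:quantile}. The inequality of the means gives $r_j^{1-t}r_{j+1}^t\le1$ and $(r_j')^{1-t}(r_{j+1}')^t\le\rho$, so
$$
h_a(t)\ge\frac{\min\{m_j,m_{j+1}\}}{(j+1)^2\rho}\,e^{Q/2},
$$
where $Q=(1-t)j^2(r_j^2-1)+t(j+1)^2(r_{j+1}^2-1)$. Put $\tau=(1-t)\alpha=t\beta$. Then $\tau=\alpha\beta/(\alpha+\beta)\le\frac12\sqrt{\alpha\beta}$, and
$$
Q=\tau\big(j^2(\alpha+\beta)-(2j+1)(2-\beta)\big)\ge z^2-3z.
$$
The function $e^{(z^2-3z)/2}/z$ attains its minimum $1/(2e)$ at $z=2$. With \eqref{equation:arcsine} and \eqref{equation:lagrange} we obtain
$$
\int_0^1\frac{h_a(t)\;dt}{\sqrt{t(1-t)}}\ge\frac{j}{2e(j+1)^2}\cdot\frac{y(a)}{\omega_j+\omega_{j+1}}\,(\xi_{j+1}-\xi_j).
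$$
By \eqref{equation:disjoint}, $\sum_ah_a(t)\le W$ for each $t$, so the left hand sides add up to at most $\pi W$. Since $(j+1)^2/j\le2J$, this gives
\begin{equation}
\label{equation:middle}
\sum_ay(a)\,(\xi_{j+1}(a)-\xi_j(a))_+\le4\pi eJ\,(\omega_j+\omega_{j+1})\,W.
\end{equation}

By \eqref{equation:split}, \eqref{equation:low}, \eqref{equation:high} and \eqref{equation:middle}, the positive $y(a)$ add up to at most $(2+8\pi eJ)\Omega W$. The lemma follows from \eqref{equation:lagrange}, since $3+8\pi eJ\le70J$ for $J\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:sumset}(b)]
We may assume that the sets are finite. Put $Z_j=\int g_j=e^{j^2/2}(2\pi/j^2)^{n/2}$. The inequality $s-1-\ln s\ge(\sqrt s-1)^2$ for $s=j^2/n$ and Stirling's bound give
$$
Z_j\ge e^{(j-\sqrt n)^2/2}\,(2\pi e/n)^{n/2}\ge e^{(j-\sqrt n)^2/2}\sqrt{\pi n}\,\vol D.
$$
Apply Lemma~\ref{lemma:cover} to each $A_k$ with
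$$
\omega_j=\frac1J+e^{-(j-\sqrt n)^2/2},\qquad\Omega\le2+\sqrt{2\pi}<5.
$$
Denote the resulting weights by $u_{k,j}$, and put $P_{k,j}=P_{g_j}(A_k,u_{k,j})$. The two summands of $\omega_j$, together with $J\le2\sqrt n$, give two estimates:
\begin{equation}
\label{equation:two}
\sum_jP_{k,j}\le1400\,n\vol(A_k+D),\qquad\sum_j\frac{P_{k,j}}{Z_j}\le400\,U(A_k).
\end{equation}

For a tuple $(j_1,\ldots,j_m)$, let $i=\min_kj_k$. If $x\in a_1+\dots+a_m+D$, then
$$
1=\sum_{j_1,\ldots,j_m}\prod_ku_{k,j_k}(a_k)\le\sum_{j_1,\ldots,j_m}\Big(\prod_ku_{k,j_k}(a_k)\Big)\,g_i\Big(x-\sum a_k\Big).
$$
Take the maximum over $a_1,\ldots,a_m$ in each term, integrate, and apply Lemma~\ref{lemma:product} to $g_i/Z_i$. This gives
$$
\vol\Big(\sum A_k+D\Big)\le\sum_{j_1,\ldots,j_m}Z_i\prod_k\frac{P_{g_i}(A_k,u_{k,j_k})}{Z_i}.
$$

For $i<j$, the density $g_i/Z_i$ is the convolution of $g_j/Z_j$ with a Gaussian probability density. A maximum of averages does not exceed the average of the maxima, so $P_{g_i}(A,u)/Z_i\le P_{g_j}(A,u)/Z_j$. Hence, if $i=j_l$, the corresponding term is at most
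$$
P_{l,j_l}\prod_{k\ne l}\frac{P_{k,j_k}}{Z_{j_k}}.
$$
Summing over $l$ and over all the tuples, and using \eqref{equation:two}, we obtain
$$
U\Big(\sum A_k\Big)\le1400\,n\,m\cdot400^{m-1}\prod_kU(A_k).
$$
For $m\ge2$ the coefficient is at most $1200^m\,n$.
\end{proof}

\section{Changing the noise instead of the code}
\label{section:noise}

\begin{proof}[Proof of Theorem~\ref{theorem:noise}(b)]
The finite convex function $|x|^2/2-V$ is the supremum of countably many affine functions. Equivalently,
$$
f(x)=\sup_ic_i\,\gamma(x-b_i)
$$
for some distinct points $b_i$ and numbers $c_i>0$. Let $f_k$ be the maximum of the first $k$ terms. By Lemma~\ref{lemma:product} for the sets $A$ and $\{b_1,\ldots,b_k\}$,
$$
P_{f_k}(A,u)\le P_\gamma(A,u)\int f_k\le P_\gamma(A,u).
$$
It remains to let $k\to\infty$ and use monotone convergence.
\end{proof}

For part (a) we use the contraction theorem of Caffarelli~\cite{caffarelli}: if $V-|x|^2/2$ is convex, then $f\,dx$ is the image of $\gamma\,dx$ under a $1$-Lipschitz map $T$ that is the gradient of a convex function. Every such map satisfies the standard inequality
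\begin{equation}
\label{equation:firm}
\langle Tz-Tz',z-z'\rangle\ge|Tz-Tz'|^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theorem:noise}(a)]
Let $O_a$ be the open set of noise vectors for which $a$ is the unique best guess in Gaussian noise:
$$
O_a=\Big\{z:\ \langle z,a'-a\rangle<\tfrac12|a'-a|^2+\ln\tfrac{u(a)}{u(a')}\ \text{ for all }a'\ne a\Big\}.
$$
The sets $a+T(O_a)$ are $\sigma$-compact, and we claim that they are pairwise disjoint. Suppose that $a+Tz=a'+Tz'$ with $a\neq a'$, $z\in O_a$ and $z'\in O_{a'}$. Put $d=a'-a=Tz-Tz'$. Adding the defining inequalities for $z$ and $z'$ gives $\langle z-z',d\rangle<|d|^2$, which contradicts \eqref{equation:firm}. So these sets can be used as decoding regions for the noise $f$, and
\[
P_f(A,u)\ge\sum_au(a)\int_{T(O_a)}f\ge\sum_au(a)\int_{O_a}\gamma=P_\gamma(A,u).\qedhere
\]
\end{proof}

\end{document}
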